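# Diffusion samples perceptron solutions throughout the unimodal phase

Claude

*Autonomous unpublished manuscript*

## Abstract

Straziota, Demyanenko, Baldassi and Lucibello used the replica method to predict when generative diffusion can sample the solutions of a random perceptron. Their criterion is that a scalar free entropy remains unimodal at all times. We prove that this criterion, in its nondegenerate form, guarantees polynomial-time sampling. The output satisfies every constraint with high probability, and its law is arbitrarily close to the target in normalized Wasserstein distance. The theorem covers spherical weights, including negative margins, and binary weights with the logarithmic potential at any temperature $T<1$. It assumes neither replica symmetry nor a small load. For the uniform measure on spherical solutions with margin $\kappa\to-\infty$, it reaches the load $(\lambda_*-o(1))/\Phi(\kappa)$, with an explicit $\lambda_*\approx2$.

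## 1 Introduction

A diffusion sampler reduces sampling to a sequence of denoising problems. When the target is a random Gibbs measure, one would like to know at which parameters this reduction yields an efficient algorithm.

For perceptrons, Straziota et al. [1] proposed an answer. They computed a time-dependent free entropy $\phi_t(q)$ with two replica limits, and predicted that sampling succeeds when $\phi_t$ has a single maximum for every $t$. Numerically, this covers most of the replica symmetric (RS) region of the negative spherical perceptron. It also covers the log-weighted binary perceptron at $\kappa=0$, $T=0.5$ up to load $\alpha\approx0.65$. Their derivation is not rigorous, and it takes replica symmetry of the target as an input. Here we prove that efficient sampling is possible in the region defined by their criterion.

**Rigorous diffusion sampling.** El Alaoui, Montanari and Sellke [2] combined stochastic localization with Approximate Message Passing (AMP) to sample the Sherrington–Kirkpatrick model in Wasserstein distance. Their proof, extended by Celentano [3], uses contiguity to a planted model and local convexity of the TAP free energy. Recent work on that model includes total variation guarantees [4]. Ghio et al. [5] formulated the unimodality criterion for planted ensembles. The perceptrons considered here have a nonzero typical overlap, and their planted versions do not describe them.

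**Perceptron problems.** Typical binary solutions are isolated [6], and in the symmetric model stable algorithms cannot sample them uniformly [7]. Incremental AMP finds solutions with prescribed distributions of stabilities [8], but those results do not compare the law of the output with a Gibbs measure. For bounded potentials, the free energy has recently been determined [9]; see also [10]. We know of no published sampling theorem for the non-convex targets of [1].

**Borrowed ideas.** Our two-stage message passing follows [8]. Our free energy upper bound is a version of those in [9, 10], which rest on Mourrat's contact argument [11]. Conditioning on AMP iterates comes from Bolthausen and Ding–Sun [12]. The equality analysis in Appendix D is modelled on Talagrand's use of Lagrange multipliers for coupled replicas. Rounding by a linear program and partial coloring was used for perceptrons in [13].

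The **main contributions** are the following.

- We prove that nondegenerate unimodality implies efficient Wasserstein sampling, for both priors and with hard constraints (Theorem 1).
- We obtain an explicit samplable range at large negative margin (Corollary 2). In the binary case, we show that the criterion cannot fail near $q=1$ when $T<1$ (Proposition 3).
- We give a way to pass from an algorithm with the correct entropy to a Wasserstein guarantee. It needs neither contiguity nor TAP convexity.

Section 2 defines the problem, Section 3 states the criterion and the theorem, and Section 4 treats the two models. Proofs are in the appendices.

## 2 Preliminaries on Stochastic Localization and Perceptrons

Let $X$ have $M=\lfloor\alpha N\rfloor$ independent rows $x^\mu\sim\mathcal N(0,I_N)$, and put $A=X/\sqrt N$. Let $\Sigma_N$ be the sphere of radius $\sqrt N$ or the cube $\{\pm1\}^N$, with uniform probability measure $P$. The target is
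$$
p_X(dw)=\frac1Z\prod_{\mu=1}^M f\big((Aw)_\mu\big)\,P(dw),\qquad f(s)=(s-\kappa)^\beta\,\mathbf 1\{s>\kappa\},
$$
with $p_X=P$ if $Z=0$. The choice $\beta=0$ gives the uniform measure on solutions. The choice $\beta=1/T$ gives the potential $-\log s$ of [1]. **We assume $\beta\ge0$ on the sphere and $\beta>1$ on the cube.**

Stochastic localization runs $dh_t=m_t\,dt+dB_t$ from $h_0=0$. Here $B$ is a Brownian motion in $\mathbb R^N$ and $m_t$ is the mean of $p_X$ tilted by $e^{\langle h_t,w\rangle}$. Then $h_t/t$ converges to a sample. Our algorithm discretizes this equation and computes the drift by message passing.

Below, $z,z'$ are independent standard normals, with density $\varphi$ and distribution function $\Phi$. "With high probability" (w.h.p.) refers to $N\to\infty$. Constants may depend on $\alpha,\kappa,\beta$.

## 3 Asymptotic Analysis of Diffusion Sampling

Define
$$
u_q(\omega)=\log\mathbb E f(\omega+\sqrt{1-q}\,z),\qquad V(q)=\mathbb E\,u_q(\sqrt q\,z).
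$$
Let $\Lambda(x)=\mathbb E\log\cosh(\sqrt x z)$ on the cube and $\Lambda(x)=\max_{0\le c<1}\{c\sqrt x+\frac12\log(1-c^2)\}$ on the sphere. Both functions are strictly concave. An *RS pair* is a solution $(r,\hat r)\in(0,1)\times(0,\infty)$ of
$$
\Lambda'(\hat r)=\tfrac12(1-r),\qquad \hat r=\alpha\,\mathbb E\,u_r'(\sqrt r z)^2 .
$$
Put $\rho(y)=\tanh y$ on the cube and $\rho(y)=(1-r)y$ on the sphere. Then $\mathbb E\rho(\sqrt{\hat r}z)^2=r$ and $\mathbb E\rho'(\sqrt{\hat r}z)=1-r$. Set
$$
S=\Lambda(\hat r)-\tfrac12\hat r(1-r)=\max_{x\ge0}\{\Lambda(x)-\tfrac12x(1-r)\},\qquad \phi=S+\alpha V(r).
$$

Two scalar diffusions describe one constraint and one weight.

- **Constraint.** Start from $\omega_r\sim\mathcal N(0,r)$ and solve $d\omega_q=n_q\,dq+dW_q$ on $[r,1)$, where $n_q=u_q'(\omega_q)$. Write $s=\omega_1$ for the endpoint.
- **Weight.** Start from $\rho(\sqrt{\hat r}z)$ at time $\hat q=\hat r$ and solve $dm=\Delta\,dW_{\hat q}$. Here $\Delta=1-m^2$ on the cube and $\Delta=1-\mathbb Em^2$ on the sphere.

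In the second diffusion $q=\mathbb Em^2$ increases from $r$ to $1$. We use $q$ as the time variable and write $\hat q(q)$ for the inverse function. Thus $\mathbb E\Delta_q=1-q$ and $\chi(q):=\mathbb E\Delta_q^2=1/\hat q'(q)$. Finally, let
$$
t(q)=\hat q(q)-\alpha\,\mathbb En_q^2,\qquad\text{so that}\qquad t(r)=0,\quad t'(q)=\frac1{\chi(q)}-\alpha\,\mathbb E\,u_q''(\omega_q)^2 .
$$

**Condition (U).** There is an RS pair for which $\alpha\,\chi(q)\,\mathbb E\,u_q''(\omega_q)^2<1$ for all $q\in[r,1)$.

**Relation to the replica criterion.** The energetic term of [1] is $\mathcal G_E(q)=\mathbb Eu_q(\omega_q)$, whose derivative is $\frac12\mathbb En_q^2$. Their equation $q=2\mathcal G_S'(\hat q)$ is solved by $\hat q(q)$. Hence
$$
\phi_t'(q)=\tfrac12\big(t-t(q)\big).
$$
So (U) says exactly that, for every $t\ge0$, the function $\phi_t$ has one stationary point on $[r,1)$, and that this point is a nondegenerate maximum.

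**Theorem 1.** *Assume (U). For every $\varepsilon>0$ there is a randomized algorithm, using polynomially many arithmetic operations, whose output $w^{\rm alg}\in\Sigma_N$ satisfies*
$$
\mathbb P\Big(\min_\mu(Aw^{\rm alg})_\mu>\kappa\Big)\to1,\qquad
\limsup_{N\to\infty}\frac1N\,\mathbb E\,W_2\big(\mathrm{Law}(w^{\rm alg}\mid X),\,p_X\big)^2\le\varepsilon .
$$
*It performs a number of multiplications by $A$ and $A^\top$ that does not depend on $N$, with coordinatewise operations between them, followed by a rounding step.*

The proof has four parts.

1. Condition (U) makes a message passing map contract. Its fixed point drives a diffusion whose output has energy plus entropy at least $N\phi-o(N)$ (Appendix A).
2. This value matches $\log Z$ (Appendices B and C).
3. A true sample has the same overlaps with message passing iterates as that output (Appendix D).
4. Any two samplers with these properties can be coupled closely, at first on slightly different instances and then on the same instance (Appendix E).

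## 4 Applications to Perceptron Models

### 4.1 Spherical perceptron with negative margin

Put $\ell=-(\log\Phi)''$ and $k=\Phi\ell^2/\varphi$, and define
$$
\lambda_*^{-1}=\max_{y>0}\;y\,\mathbb E\,k(y+z).
$$

**Corollary 2.** *Fix $\lambda<\lambda_*$. For all sufficiently negative $\kappa$ and all $\alpha\le\lambda/\Phi(\kappa)$, the conclusion of Theorem 1 holds for the uniform measure on spherical solutions.*

A rough quadrature gives $\lambda_*\approx1.98$. For comparison, the linear program of [14] finds one solution up to load $(1+o(1))/\Phi(\kappa)$.

### 4.2 Binary perceptron with the logarithmic potential

The obstruction found in [1] for binary weights is a peak of $\phi_t$ at $q=1$. The following bound excludes it when $T<1$.

**Proposition 3.** *On the cube, for any RS pair and $0\le a<\min\{1,(\beta-1)/2\}$,*
$$
\chi(q)\,\mathbb E\,u_q''(\omega_q)^2\le(1-q)^a\,\beta^{1+a}\,\mathbb E(s-\kappa)^{-2-2a}<\infty .
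$$
*Thus the inequality in (U) always holds near $q=1$, and (U) holds for all small $\alpha$.*

At larger loads, (U) is therefore a one-dimensional inequality on a compact interval. For $\kappa=0$ and $T=0.5$, the numerical evaluation in [1] places its threshold at $\alpha\approx0.65$. We have not certified this decimal value.

## 5 Conclusion

Nondegenerate unimodality of the replica free entropy is sufficient for efficient sampling in both models of [1]. The theorem has three limitations. The guarantee is in Wasserstein distance, and total variation in this range remains open. Our drift is built from a Picard iteration, so we do not analyze the particular double-loop implementation of [1]. We also prove no hardness when (U) fails.

## Appendix A: Message Passing for the Perceptron

### A.1 Scalar identities

The density proportional to $f(s)e^{-(s-\omega)^2/(2(1-q))}$ is strongly log-concave. Its variance is $(1-q)+(1-q)^2u_q''$ and its third cumulant is $(1-q)^3u_q'''$. So $-1/(1-q)\le u_q''\le0$, and $u_q'''$ is bounded for $q$ away from $1$.

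Given $\omega_r$, the process $\omega$ is Brownian motion reweighted by $f(\omega_1)e^{-u_r(\omega_r)}$. Hence $s$ has all moments, and Itô's and Girsanov's formulas give
$$
dn_q=u_q''\,dW_q,\qquad \mathbb E[s\mid\omega_q]=\omega_q+(1-q)n_q,\qquad \tfrac12\int_r^1\mathbb En_q^2\,dq=\mathbb E\log f(s)-V(r).\tag{1}
$$
For $s\in[\kappa,\kappa+1]$, bound $e^{u_r(\omega)}$ below by the integral over $[s,s+1/(1+|\omega|)]$. This shows that the conditional density of $s$ is at most $Cf(s)(1+|\omega_r|)^{\beta+1}$. Therefore
$$
\mathbb P(s\le\kappa+x)\le Cx^{\beta+1}.\tag{2}
$$

Since $\mathbb En_q^2$ is increasing and integrable, $(1-q)\mathbb En_q^2\to0$. On the sphere this gives $(1-q)t(q)\to1$. On the cube, $n_q=\mathbb E[\beta/(s-\kappa)\mid\omega_q]$ is bounded in $L^2$ by (2). In both cases $t(q)\to\infty$.

Let $c(t)=\log2$ on the cube and $c(t)=\frac12\log(1+t)$ on the sphere. Then
$$
\lim_{t_f\to\infty}\Big[c(t_f)-\tfrac12\int_0^{t_f}(1-q)\,dt\Big]=K:=\alpha\,\mathbb E\log f(s)-\phi.\tag{3}
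$$
To see this, split $dt=d\hat q-\alpha\,d\mathbb En_q^2$. First, $c(t_f)-\frac12\int(1-q)\,d\hat q\to\hat r(1-r)-\Lambda(\hat r)$. On the cube this is Itô's formula for the entropy of a spin with mean $m_q$. On the sphere both sides equal $-\frac12\log(1-r)$. Second, integration by parts and (1) give
$$
\tfrac\alpha2\int_r^1(1-q)\,d\mathbb En_q^2=\alpha\big(\mathbb E\log f(s)-V(r)\big)-\tfrac12\hat r(1-r).
$$
Adding the two proves (3).

### A.2 Programs and state evolution

A *program* starts from the all-ones vectors of $\mathbb R^N$ and $\mathbb R^M$ and finitely many values of $B$. It applies finitely many coordinatewise Lipschitz maps and multiplications by $A$ or $A^\top$. We also call the resulting vectors programs. A program is *static* if it does not use $B$.

Let $g$ be the standard Gaussian vector of normalized increments of $B$ that a program $v$ uses. When $\|A\|$, $\|A'\|$ and $|g|/\sqrt N$ are bounded, induction gives
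$$
|v(X,g)-v(X',g')|\le C_v\big(\|X-X'\|_{\rm op}+|g-g'|\big).\tag{4}
$$
Also, $|v|/\sqrt N$ is at most a polynomial in $\|A\|$ and $|g|/\sqrt N$. This supplies the uniform integrability used below.

We use state evolution in the following form [15, Theorem 2.10 and Appendix F]. The joint empirical law of the coordinates of finitely many programs $v$ of one dimension converges in $W_2$, in probability, to the law of limit variables $\bar v$. Let $\mathcal H$ and $\mathcal K$ be the $L^2$ closures of these variables in dimensions $N$ and $M$. Give them the inner products $\mathbb E[ab]$ and $\alpha\mathbb E[ab]$. There are linear centered Gaussian families $\zeta:\mathcal H\to\mathcal K$ and $\xi:\mathcal K\to\mathcal H$ with
$$
\mathbb E\zeta(a)^2=\|a\|^2,\qquad\mathbb E\xi(b)^2=\|b\|^2,
$$
and $\xi$ is independent of the limiting Brownian motion $B$. Multiplication by $A$ acts as $\bar A=\zeta+\xi^*$, and multiplication by $A^\top$ acts as its adjoint. By Stein's lemma, $\xi^*$ is the usual Onsager term.

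Let $\mathcal H_q,\mathcal K_q$ be the closures obtained from programs that use $B$ only up to time $t(q)$. These are separable. They are full $L^2$ spaces, because programs are closed under Lipschitz maps. Their $\sigma$-fields are generated by $(B_{\le t(q)},\xi(\mathcal K_q))$ and by $\zeta(\mathcal H_q)$, respectively. Consequently $\zeta$ and $\xi$ map martingales to Gaussian martingales whose increments are independent of the past.

We will also use the following consequence of the Hermite expansion. If $Y,Y'$ are centered, jointly Gaussian and of equal variance, then
$$
\mathbb E(F(Y)-F(Y'))^2\le\mathbb EF'(Y)^2\;\mathbb E(Y-Y')^2.\tag{5}
$$

**Lemma 4.** *Under (U), the diffusions of Section 3 can be realized with $m_q\in\mathcal H_q$ and $\omega_q\in\mathcal K_q$ so that*
$$
m_r=\rho(\xi(n_r)),\quad\omega_r=\zeta(m_r),\quad W_q=\zeta(m_q-m_r),\quad dm_q=\Delta_q\,d\big(B_{t(q)}+\xi(n_q)\big).
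$$
*The limit $\bar w=m_1$ satisfies $\bar A\bar w=s$.*

*Proof.* By (5) and (U) at $q=r$, the map $m\mapsto\rho(\xi(u_r'(\zeta(m))))$ is a contraction of $\{m\in\mathcal H_r:\|m\|^2=r\}$. Let $m_r$ be its fixed point.

Fix $q_1<1$. Let $\mathcal M$ be the set of martingales on $[r,q_1]$ that start at $m_r$ and satisfy $\mathbb Em_q^2=q$. It is closed in $L^2$ and contains $m_r+\int t'(q)^{-1/2}dB_{t(q)}$.

Given $m\in\mathcal M$, the process $\zeta(m_q-m_r)$ is a Brownian motion. Use it to drive $\omega$ from $\zeta(m_r)$. Then $B_{t(q)}+\xi(n_q-n_r)$ has variance $\hat q(q)-\hat r$. Use it to drive the weight diffusion from $m_r$. The result is an element $m^+\in\mathcal M$.

For two inputs let $D(q)=\mathbb E(m_q-\tilde m_q)^2$, and define $D_n,D_+$ likewise from $n,m^+$. The bracket of $W-\tilde W$ is the deterministic function $D$. Gronwall's inequality gives $\mathbb E(\omega_q-\tilde\omega_q)^2\le CD(q)$. By Itô's isometry, for any $\delta>0$,
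$$
D_n'\le(1+\delta)\,\mathbb Eu_q''(\omega_q)^2\,D'+C_\delta D,\qquad D_+'\le(1+\delta)\,\alpha\chi\,D_n'+C_\delta D_+ .
$$
By (U) and continuity, $D_+'\le\vartheta D'+C(D+D_+)$ on $[r,q_1]$ for some $\vartheta<1$. Since $\int e^{-\lambda q}D\le\lambda^{-1}\int e^{-\lambda q}D'$, the map contracts the squared distance $\int e^{-\lambda q}D'\,dq$ when $\lambda$ is large. Its fixed points are consistent as $q_1\uparrow1$.

For $b\in\mathcal K$, Gaussian integration by parts and independence of increments give
$$
\langle\xi(b),m_q\rangle=(1-r)\langle b,n_r\rangle+\int_r^q(1-x)\,d\langle b,n_x\rangle .
$$
Thus $\xi^*m_q=(1-q)n_q+\int_r^qn_x\,dx$. Since $\zeta(m_q)=\omega_q-\int_r^qn_x\,dx$, we obtain $\bar Am_q=\omega_q+(1-q)n_q$. Let $q\to1$ and use (1). ∎

### A.3 Entropy of the output

Write $\mathrm{KL}_X(w)=\mathrm{KL}(\mathrm{Law}(w\mid X)\,\|\,P)$ and $P_h(dw)\propto e^{\langle h,w\rangle}P(dw)$. For a random variable $y$, let $\Lambda[y]$ be $\mathbb E\log\cosh y$ on the cube and $\Lambda(\mathbb Ey^2)$ on the sphere. For a program $h$ we have $N^{-1}\log\int e^{\langle h,w\rangle}dP\to\Lambda[\bar h]$.

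**Lemma 5.** *There are random vectors $\tilde w\in\Sigma_N$, defined jointly with $(X,B)$, such that $\mathbb E\,\mathrm{KL}_X(\tilde w)\le NK+o(N)$ and, for every program $v\in\mathbb R^N$,*
$$
|\tilde w-v|/\sqrt N\to\|\bar w-\bar v\|\quad\text{in probability}.\tag{6}
$$

*Proof.* Index $m$ by $t$ and put $y=\int_0^{t_f}m_t\,dt+B_{t_f}$. Since $\mathbb E[B_tm_t]=\int_0^t(1-q)$, Itô's formula gives $\mathbb E[y\bar w]=t_f$ and $\mathbb Ey^2=t_f^2+t_f$. So $\|y/t_f-\bar w\|^2=1/t_f$ and $\Lambda[y]\ge t_f-c(t_f)$. On the cube the last inequality uses $|\bar w|=1$.

Approximate $y$ in $L^2$ by the limit of an Euler scheme
$$
h=\sum_j(t_{j+1}-t_j)\,m^j+B_{t_f},
$$
where $m^j$ is a bounded program that approximates $m_{t_j}$ and uses $B$ only up to $t_j$. The chain rule gives
$$
\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(h\mid X)\,\|\,\mathcal N(0,t_fI)\big)\le\tfrac12\sum_j(t_{j+1}-t_j)\,\mathbb E|m^j|^2 .
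$$
Draw $\tilde w\sim P_h$, and compare $(h,\tilde w)$ with $(t_fw+B_{t_f},w)$ for $w\sim P$. Up to an arbitrarily small error, data processing gives
$$
N^{-1}\mathbb E\,\mathrm{KL}_X(\tilde w)\le\tfrac12\int_0^{t_f}q\,dt+\tfrac12t_f-\Lambda[y]\le c(t_f)-\tfrac12\int_0^{t_f}(1-q)\,dt .
$$
The $P_h$-mean of $\langle h,w\rangle$ is at least $\log\int e^{\langle h,w\rangle}dP$. So, up to the same error, $N^{-1}\mathbb E|\tilde w-h/t_f|^2\le(1+2c(t_f))/t_f$. Now let $t_f\to\infty$ and refine the approximations sufficiently slowly with $N$, and use (3). ∎

By (6) and Lemma 4, the empirical law of $A\tilde w$ converges in $W_2$ to that of $s$. Moreover $\tilde w$ is *centered*, by which we mean that
$$
\langle\tilde w,v\rangle/N\to\langle m_r,\bar v\rangle\quad\text{in probability, for every static program }v\in\mathbb R^N.
$$

## Appendix B: Replica Symmetric Upper Bound

We need the upper bound of [9–11] with row-dependent potentials and an arbitrary reference measure, so we include a proof.

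**Lemma 6.** *Fix $L$ and $0\le q<q_d\le1$. Let $\pi$ be a nonzero finite measure on $\{|w|^2=q_dN\}$, and let $U_1,\dots,U_M$ be $L$-Lipschitz. With $g\sim\mathcal N(0,I_N)$, and uniformly in $\pi$ and the $U_\mu$,*
$$
\begin{aligned}
\mathbb E\log\int e^{\sum_\mu U_\mu((Aw)_\mu)}d\pi\le{}&\sum_\mu\mathbb E_z\log\mathbb E_{z'}e^{U_\mu(\sqrt qz+\sqrt{q_d-q}\,z')}\\
&+\sup_{0\le\tau\le\tau_0}\Big\{\mathbb E\log\int e^{\sqrt\tau\langle g,w\rangle}d\pi-\tfrac12N\tau(q_d-q)\Big\}+o(N),
\end{aligned}
$$
*where $\tau_0$ depends only on $q_d-q$. The logarithm on the left has variance $O(N)$.*

*Proof.* The variance bound is the Gaussian Poincaré inequality. Normalize so that $\pi$ has mass one and $U_\mu(0)=0$. Let $R_{12}=\langle w^1,w^2\rangle/N$. For $1\le p\le\log N$ take independent centered Gaussian fields $H_p$ with covariance $(R_{12}/q_d)^p$. Define
$$
F_j(\sigma,x)=\mathbb E\log\int\exp\Big(\sum_{\mu\le j}U_\mu((Aw)_\mu)+\sigma\langle g,w\rangle+N^{2/5}\sum_px_pH_p(w)\Big)d\pi,
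$$
$$
G_j=\max_{\sigma\ge N^{-1/4},\;x_p\in[0,2]}\Big\{F_j(\sigma,x)-\tfrac12N\sigma^2(q_d-q)-N^{9/10}\sum_p(x_p-1)^2\Big\}.
$$
We have $|\partial_\sigma F_j|\le N$ and $|\partial_{x_p}F_j|\le4N^{4/5}$. So maximizers satisfy $\sigma^2\le\tau_0$ and $x_p=1+O(N^{-1/10})$. Up to $o(N)$, the left side of the lemma is at most $G_M$, and $G_0$ is at most the supremum on the right.

Let $(\sigma,x)$ attain $G_{j+1}$, and let $\langle\cdot\rangle$ be the Gibbs average of $F_j(\sigma,x)$. Then
$$
G_{j+1}-G_j\le\mathbb E\log\big\langle e^{U_{j+1}((Aw)_{j+1})}\big\rangle.\tag{7}
$$
Since $|F_{j+1}-F_j|\le C$, the point $(\sigma,x)$ attains $G_j$ up to $2C$. This has two consequences.

*Mean overlap.* Increase $\sigma$ by $N^{-1/2}$. Convexity and the identity $\partial_\sigma F_j=N\sigma(q_d-\mathbb E\langle R_{12}\rangle)$ give $\mathbb E\langle R_{12}\rangle\ge q-O(N^{-1/4})$.

*Overlap identities.* Change $x_p$ by $\pm y$, where $y=N^{-1/5}$. Put $Y=N^{2/5}H_p-2N^{9/10}(x_p-1)$. Both variables $\log\langle e^{\pm yY}\rangle$ have mean at most $\sqrt N+2C$ and standard deviation $O(\sqrt N)$. Jensen's inequality gives $\mathbb E\langle|Y|\rangle=O(N^{7/10})$. So $H_p$ fluctuates by $o(N^{2/5})$. Gaussian integration by parts now yields the Ghirlanda–Guerra identities in every subsequential limit [16, Section 3.2].

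It remains to bound (7) by the corresponding summand plus $o(1)$, uniformly. We argue along subsequences. Replacing $U_{j+1}$ by another Lipschitz function $U$ changes both quantities by at most $C\|e^{U_{j+1}}-e^U\|_{L^2(\mathcal N(0,q_d))}$. By compactness we may therefore take a fixed smooth $U$ of compact support. Then (7) is continuous in the law of the overlap array, by polynomial approximation of the logarithm.

An array satisfying the Ghirlanda–Guerra identities is a limit of arrays of Ruelle cascades [16, Chapter 2]. On a cascade with overlap distribution function $F$, the value of (7) is $\Psi(0,0)$, where
$$
\partial_x\Psi+\tfrac12\big(\Psi''+F(x)\Psi'^2\big)=0,\qquad\Psi(q_d,\cdot)=U .
$$
The desired summand is the value for $\mathbf 1_{x\ge q}$. Interpolate linearly from $\mathbf 1_{x\ge q}$ to $F$. By the Feynman–Kac formula, the derivative of $\Psi(0,0)$ is
$$
\tfrac12\int_0^{q_d}\big(F(x)-\mathbf 1_{x\ge q}\big)\,\Gamma(x)\,dx .
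$$
Here $\Gamma(x)$ is the second moment of $\Psi'$ along the associated diffusion. Along it $\Psi'$ is a bounded martingale, so $\Gamma$ is nondecreasing. The first factor is nonnegative below $q$ and nonpositive above. Hence the derivative is at most $\frac12\Gamma(q)(q-\int x\,dF)$, which is at most $o(1)$ by the mean overlap bound. ∎

Define $\log f_L(s)=\sup_x\{\log f(x)-L|x-s|\}$. This function is concave and $L$-Lipschitz, and $f_L\downarrow f$ almost everywhere. Define $u_q^L,V^L,Z_L$ using $f_L$, and put $\phi_L=S+\alpha V^L(r)$. Then $\phi_L\downarrow\phi$. Lemma 6 with $\pi=P$ and $q=r$ gives
$$
\log Z\le\log Z_L\le N\phi_L+o(N),\tag{8}
$$
both w.h.p. and in expectation.

## Appendix C: Hard Constraints

### C.1 Rounding

Call $w\in\Sigma_N$ *$\varepsilon$-typical* if the empirical law of $Aw$ is within $\varepsilon$ of the law of $s$ in $W_2$. Its *slack* is $\min_\mu(Aw)_\mu-\kappa$.

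**Lemma 7.** *There are $c,C>0$ such that for every small $\eta$ there is $\varepsilon\in(0,\eta)$ with the following property. Given an $\varepsilon$-typical $w$, which may depend on $X$, a polynomial-time procedure finds w.h.p. a point $w'\in\Sigma_N$ with slack at least $\eta/2$ and $|w'-w|\le C\eta^{1+c}\sqrt N$.*

*Proof.* Let $J=C\eta^{\beta+1}$. The set of unit vectors $y\in\mathbb R^M$ with $|y|_1\le\sqrt{JN}$ has Gaussian width at most $C\sqrt{JN\log(1/J)}$. Let $R$ be a set of columns independent of $X$, with $|R|/N$ at least a large multiple of $J\log(1/J)$. Gordon's min–max inequality and Gaussian concentration show that, with probability $1-e^{-\Omega(N)}$, every such $y$ satisfies
$$
|X_R^\top y|_1\ge|R|/2 .
$$
Suppose that $s'\in\mathbb R^M$ satisfies
$$
|(\kappa+2\eta-s')_+|\le\eta\sqrt{JN},\tag{9}
$$
and put $b=\kappa+\eta-s'$. For a unit vector $y\ge0$ we have $\langle y,b\rangle+\eta|y|_1\le\eta\sqrt{JN}$. So either $\langle y,b\rangle\le0$, or $y$ lies in the set above. Therefore
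$$
\langle y,b\rangle\le2\eta\sqrt{JN}\;|X_R^\top y|_1/|R|\qquad\text{for all }y\ge0.\tag{10}
$$

*Sphere.* Take $R=[N]$ and $s'=Aw$. Then (9) follows from (2) when $\varepsilon$ is small. By (10) and duality, there is $d$ with $Ad\ge b$ and $|d|\le2\eta\sqrt{JN}$. Find it by convex programming and rescale $w+d$ to the sphere. The scale factor is $1+O(\eta^{3/2})$, so the slack remains at least $\eta/2$.

*Cube.* Take $\delta=\eta^\vartheta$ with $2<\vartheta<(\beta+3)/2$, which is possible because $\beta>1$. Put each column in $R$ independently with probability $\delta$, and let $s'=A_{R^c}w_{R^c}$. Given $(X,w)$, we have $s'_\mu=(1-\delta)(Aw)_\mu-E_\mu$. W.h.p., each $E_\mu$ is a sum of independent centered terms of size $o(1)$ and total variance at most $2\delta$. Moreover
$$
(\kappa+2\eta-s'_\mu)_+\le(\kappa+4\eta-(Aw)_\mu)_++(|E_\mu|-\eta)_+ .
$$
By (2), Bernstein's inequality and Markov's inequality, (9) holds with probability at least $1/2$. Try $\log N$ independent sets $R$. Since $\eta\sqrt J\ll\delta$, inequality (10) gives $\langle y,b\rangle\le|A_R^\top y|_1$. By duality, a linear program finds $d\in[-1,1]^R$ with $s'+A_Rd\ge\kappa+\eta$.

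It remains to round $d$. Suppose that $n$ coordinates are fractional. The Lovett–Meka algorithm [17] brings half of them within $1/N$ of $\pm1$. It changes the inner product with each row by at most $4\sqrt{\log(16M/n)}$ times the norm of that row on the $n$ coordinates. It succeeds with constant probability and can be repeated. By a union bound, w.h.p. all these restricted rows of $X$ have norm at most $C\sqrt{n\log(eN/n)}$.

Iterate until $n\le\log N$, and then take signs. The total change of each stability is at most $C\sqrt\delta\log(1/\delta)+o(1)\le\eta/2$. Only coordinates in $R$ have moved, so $|w'-w|\le C\eta^{\vartheta/2}\sqrt N$. ∎

### C.2 Free entropy of the target

**Lemma 8.** *Under (U), $N^{-1}\log Z\to\phi$ in probability.*

*Proof.* Let $G_X$ be the set of $\varepsilon$-typical points that admit a point $w'$ as in Lemma 7. Then $\tilde w\in G_X$ w.h.p. Put $\eta'=\eta^{1+c/2}$, and let $o_\eta(1)$ denote quantities that vanish with $\eta$.

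For $w\in G_X$, consider the ball of radius $\eta'\sqrt N$ about $w$ in $\Sigma_N$. We claim that a fraction $e^{-o_\eta(1)N}$ of it has slack at least $\eta/4$. On the cube this holds because the ball contains $w'$ and has $e^{o_\eta(1)N}$ points.

On the sphere, the ball contains a ball about $w'$ of relative volume $e^{-o_\eta(1)N}$. A point of that ball in the unit tangent direction $e$ has slack at least $\eta/4$ if $|\langle x^\mu,e\rangle|\le\eta^{-c/2}/10$ for all $\mu$. Write $e=g/|g|$ with $g$ Gaussian. Šidák's inequality, together with $\mathbb P(|g|<\sqrt N/2)\le e^{-\Omega(N)}$, shows that these directions have measure $e^{-o_\eta(1)N}$. This proves the claim.

The points just counted are $C\eta$-typical. By (2), a fraction $O(\sqrt\eta)$ of their stabilities lies below $\kappa+\sqrt\eta$. Above that level $\log f$ is $(\beta/\sqrt\eta)$-Lipschitz, and below it $\log f\ge\beta\log(\eta/4)$. So each such point has log-weight at least $N(\alpha\mathbb E\log f(s)-o_\eta(1))$. Averaging over the centers of the balls gives
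$$
\log Z\ge\log P(G_X)+N\big(\alpha\mathbb E\log f(s)-o_\eta(1)\big).
$$
Also $-\log P(G_X)\le(\mathrm{KL}_X(\tilde w)+\log2)/\mathbb P(\tilde w\in G_X\mid X)$. Thus, w.h.p.,
$$
\log Z\ge N(\phi+K)-\mathrm{KL}_X(\tilde w)-o(N).
$$
By (8), $\mathrm{KL}_X(\tilde w)\ge NK-o(N)$ w.h.p. This variable is nonnegative with mean at most $NK+o(N)$. Hence $\mathrm{KL}_X(\tilde w)/N\to K$ in probability, and the lemma follows. ∎

## Appendix D: The Mean of the Target

### D.1 Conditioning on a static program

Call a static program a *frame* if the vectors it multiplies by $A$ have linearly independent limits, and likewise for $A^\top$. Any finite family of static programs can be placed in a frame, at the cost of changing each by $o(\sqrt N)$. To do so, replace every redundant product by the corresponding linear combination of earlier products.

Let $\mathcal G$ be generated by the products in a frame. Let $\Pi$ and $\Pi'$ project onto the spans of the multiplied vectors in $\mathbb R^N$ and $\mathbb R^M$. Gaussian conditioning gives
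$$
X=X_0+(I-\Pi')\tilde X(I-\Pi),\qquad X_0=X\Pi+\Pi'X(I-\Pi),
$$
where $X_0$ is $\mathcal G$-measurable and $\tilde X$ is a standard Gaussian matrix independent of $\mathcal G$.

A *band* about $a\in\mathcal H_r$ is a set of the form
$$
\{w\in\Sigma_N:\ |\langle w,v\rangle/N-\langle a,\bar v\rangle|\le\delta\ \text{ for all $v$ in a finite list of static programs}\}.
$$
Suppose that $q_d=1-\|a\|^2>0$. Choose a static program $\hat a$ whose limit is within $\varepsilon$ of $a$, and a frame that computes $A\hat a$. Let $e=e(w)$ be the unit vector along $(I-\Pi)w$. On a sufficiently thin band that lists all the frame's vectors in $\mathbb R^N$, w.h.p.
$$
\big|w-\hat a-\sqrt{q_dN}\,e\big|+\big|Aw-A\hat a-\sqrt{q_d}\,(I-\Pi')Xe\big|\le C\varepsilon\sqrt N.\tag{11}
$$
Indeed, the band fixes the coefficients of $\Pi w$ and of $\Pi'A(I-\Pi)w$ to any desired accuracy. Their limits are $\bar\Pi a$ and $\bar\Pi'\bar A(I-\bar\Pi)a$, and $\|(I-\bar\Pi)a\|\le\varepsilon$.

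We will need to remove the projection $I-\Pi'$. Let $\theta\in\mathbb R^M$ be a vector of the frame with $|(I-\Pi')\theta|=o(\sqrt N)$, and put
$$
U_\mu(x)=\log f_L\big((A\hat a)_\mu+x\big)-\theta_\mu x.\tag{12}
$$
Let $y=\sqrt{q_d}\,\tilde Xe$. Consider an integral of $\prod_\mu f_L\big((A\hat a+(I-\Pi')y)_\mu\big)$, either over $e$ with a $\mathcal G$-measurable measure or over the Gaussian vector $y$. W.h.p. it is at most $e^{o(N)}$ times the same integral of $\exp\sum_\mu U_\mu(y_\mu)$.

To check this, note that the exponents differ by at most $C\sqrt N|\Pi'y|+o(\sqrt N)|y|$. Apply Jensen's inequality under the Gibbs measure of the first integral. Its weights do not involve $\Pi'\tilde X$, so $|\Pi'y|$ has mean $O(1)$.

### D.2 Identification of the mean

**Lemma 9.** *Under (U), a sample $w^*\sim p_X$ is centered.*

*Proof.* Along a subsequence, the overlaps of $w^*$ with a countable dense family of static programs converge in law. The limit is represented by a random element of the unit ball of $\mathcal H_r$. Let $a$ be any point of its support in the weak topology. It suffices to show that $a=m_r$.

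By Lemma 8, every band about $a$ contributes at least $e^{N\phi-o(N)}$ to $Z$, and hence to $Z_L$, with probability bounded away from zero.

*Step 1: $\|a\|^2\le r$.* Otherwise there is a static $v$ with $\|\bar v\|=1$ and $\langle a,\bar v\rangle>c_0>\sqrt r$. Write $X=\sqrt{1-\delta}X'+\sqrt\delta X''$ with independent Gaussian matrices, and let $e=v(X')/|v(X')|$. By (4), for small $\delta$ some band about $a$ is w.h.p. contained in $\{\langle w,e\rangle\ge c_0\sqrt N\}$.

Cut this set into finitely many thin slices, on which $\langle w,e\rangle/\sqrt N\approx c\in[c_0,1]$. Condition on $X'$ and $X''e$. Up to an arbitrarily small exponential factor, the expected contribution of a slice to $Z_L$ is at most
$$
\int\prod_\mu\mathbb E_{z'}f_L\Big(\sqrt{1-\delta}\,(A'w)_\mu+\sqrt\delta\,c\,(X''e)_\mu+\sqrt{\delta(1-c^2)}\,z'\Big)\,dP .
$$
Use Markov's inequality, and then apply Lemma 6 to $X'$ with $q=r$. The function $V^L$ is nonincreasing by Jensen's inequality, so
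$$
\phi\le S+\alpha V^L\big((1-\delta)r+\delta c_0^2\big).
$$
Let $L\to\infty$. This is a contradiction, since $V$ is strictly decreasing.

*Step 2: a variational inequality.* Put $q=r-\|a\|^2$, so that $q_d-q=1-r$. We claim that for all $\theta\in\mathcal K_r$ and $\gamma\in\mathcal H_r$,
$$
\begin{aligned}
\phi\le{}&\alpha\,\mathbb E\,u_r\big(\bar Aa-(1-r)\theta+\sqrt q\,z\big)+\tfrac12(1-r)\|\theta\|^2\\
&+\sup_{\tau\ge0}\big\{\Lambda[\gamma+\sqrt\tau z]-\tfrac12\tau(1-r)\big\}-\langle\gamma,a\rangle .
\end{aligned}\tag{13}
$$
The right side is continuous in $L^2$. So we may take $\theta$ and $\gamma$ to be bounded programs, and include $\gamma$ and $A^\top\theta$ in the frame.

Use (11) and (12). Then apply Lemma 6 to $\tilde X$, conditionally on $\mathcal G$. Take $\pi$ to be the image under $w\mapsto\sqrt{q_dN}e(w)$ of $P$ restricted to the band. Completing the square, the $\mu$-th summand in Lemma 6 is
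$$
\mathbb E_z\,u_r^L\big((A\hat a)_\mu-(1-r)\theta_\mu+\sqrt qz\big)+\tfrac12(1-r)\theta_\mu^2 .
$$
In the field term, replace $\sqrt{q_dN}e$ by $w-\hat a$ using (11), and note that $\langle g,\hat a\rangle$ has mean zero. Bound the indicator of the band by $\exp(\langle\gamma,w\rangle-N\langle\bar\gamma,a\rangle+\delta N)$. Letting $\delta,\varepsilon\to0$ and then $L\to\infty$ proves (13).

*Step 3: the equality case.* Let $b=\xi^*a/(1-r)$, and take $\theta=b$ and $\gamma=\xi(b)$. Then $\bar Aa-(1-r)b=\zeta(a)$, so the first term of (13) is $\alpha V(r)$. The supremum is at most $S+\frac12(1-r)\|b\|^2$, and $\langle\gamma,a\rangle=(1-r)\|b\|^2$. The right side of (13) is therefore at most $\phi$, so this choice minimizes it.

Stationarity in $\theta$ gives
$$
b=\mathbb E_z\,u_r'\big(\zeta(a)+\sqrt{r-\|a\|^2}\,z\big).
$$
In particular $\|b\|^2\le\hat r$. Hence the supremum is attained only at $\tau=\hat r-\|b\|^2$, and it is differentiable in $\gamma$. Stationarity in $\gamma$ gives
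$$
a=\mathbb E_z\,\rho\big(\xi(b)+\sqrt{\hat r-\|b\|^2}\,z\big).
$$
Compare these equations with $n_r=u_r'(\zeta(m_r))$ and $m_r=\rho(\xi(n_r))$. Two applications of (5) give
$$
0\le r-\langle a,m_r\rangle\le\chi(r)\big(\hat r-\langle b,n_r\rangle\big)\le\alpha\chi(r)\,\mathbb Eu_r''(\omega_r)^2\,\big(r-\langle a,m_r\rangle\big).
$$
By (U), $\langle a,m_r\rangle=r$. Since $\|a\|^2\le r=\|m_r\|^2$, we conclude that $a=m_r$. ∎

## Appendix E: Proof of Theorem 1

Call a sequence of random vectors $w\in\Sigma_N$, defined jointly with $X$, *optimal* if it is centered and, for every $L$,
$$
\mathbb E\sum_\mu\log f_L((Aw)_\mu)-\mathbb E\,\mathrm{KL}_X(w)\ge N\phi-o(N).\tag{14}
$$
The sequence $\tilde w$ is optimal by Lemma 5. By Lemma 8, an event of the form $\{\log Z\ge N\phi-o(N)\}$ holds w.h.p. Draw $w^*$ from $p_X$ on this event and from $P$ otherwise. Since $f_L\ge f$, Lemma 9 shows that $w^*$ is optimal too.

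We use three standard transport inequalities [18, Chapter 6]:

- $W_2^2\le2\,\mathrm{KL}$ relative to a 1-strongly log-concave measure;
- $W_2^2\le C\,\mathrm{KL}$ relative to the uniform measure on a sphere of radius $\sqrt N$ and dimension $N-O(1)$;
- $W_2^2\le C\sqrt{N\,\mathrm{KL}}$ relative to a product measure on the cube.

### E.1 Coupling on nearby instances

**Lemma 10.** *Two optimal sequences $(X,w)$ and $(X',w')$ can be coupled so that*
$$
\mathbb E\|X-X'\|_F^2+\mathbb E|w-w'|^2=o(N).
$$

*Proof.* Use Section D.1 with $a=m_r$, so that $q_d=1-r$. Choose static programs $\theta$ and $h$ whose limits are within $\varepsilon$ of $n_r$ and $\xi(n_r)$. Include $h$ and $A^\top\theta$ in the frame. Since $w$ is centered, (11) holds w.h.p. Define
$$
y=(I-\Pi')Xe,\qquad Y=(I-\Pi')X(I-\Pi)+(y^\circ-y)e^\top,
$$
where $y^\circ$ is a fresh standard Gaussian vector in the range of $I-\Pi'$. Then
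$$
X=X_0+Y(I-ee^\top)+ye^\top.\tag{15}
$$
If $w\sim P$ were independent of $X$, then given $\mathcal G$ the triple $(w,y,Y)$ would have law $P\otimes\mathcal N_1\otimes\mathcal N_2$. Here $\mathcal N_1,\mathcal N_2$ are standard Gaussian measures on $\mathcal G$-measurable subspaces. By data processing, the actual conditional law has expected relative entropy at most $\mathbb E\,\mathrm{KL}_X(w)$ with respect to this product.

Change the reference measure to $Q=P_h\otimes\nu\otimes\mathcal N_2$, where
$$
\nu(dy)=Z_\nu^{-1}\prod_\mu f_L\big((A\hat a)_\mu+\sqrt{1-r}\,y_\mu\big)\,\mathcal N_1(dy).
$$
The following hold in expectation, up to errors $O_L(\varepsilon)N+o(N)$:

- $\langle h,w\rangle=N\hat r(1-r)$, because $w$ is centered;
- $\log\int e^{\langle h,w\rangle}dP=N\Lambda(\hat r)$;
- the logarithm of the product defining $\nu$ equals $\sum_\mu\log f_L((Aw)_\mu)$, by (11);
- $\log Z_\nu\le N\big(\alpha V^L(r)+\frac12\hat r(1-r)\big)$, by (12) and the identity $\bar Am_r-(1-r)n_r=\omega_r$.

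Combining these with (14) gives
$$
\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(w,y,Y\mid\mathcal G)\,\|\,Q\big)\le N\big(\phi_L-\phi+O_L(\varepsilon)+o(1)\big).
$$
Take $L$ large and then $\varepsilon$ small. The right side becomes an arbitrarily small multiple of $N$.

The measure $\nu\otimes\mathcal N_2$ is 1-strongly log-concave for every $L$. Give the two sequences the same frame data, and couple both triples to one sample of $Q$. Transport $w$ first, and then $(y,Y)$ conditionally on $w$. On the sphere it suffices to transport the direction of the component of $w$ orthogonal to $h$, which is uniform under $P_h$. The component along $h$ is w.h.p. $(\sqrt r+O(\varepsilon))\sqrt N$ for both sequences.

In this coupling, $|w-w'|^2+|y-y'|^2+\|Y-Y'\|_F^2$ has mean at most an arbitrarily small multiple of $N$. By (15),
$$
\|X-X'\|_F\le\|Y-Y'\|_F+|y-y'|+\big(2\|Y\|_{\rm op}+|y|\big)\,|e-e'| .
$$
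The factor $|e-e'|$ is at most $2$, and it is small in probability by (11). The factor multiplying it is $O(\sqrt N)$ in $L^4$. A diagonal choice of $L$ and $\varepsilon$ finishes the proof. ∎

### E.2 Coupling on the same instance

Fix a program $v=v(X,g)$ in $\mathbb R^N$. Couple $(X,g,\tilde w)$ with $(X',w^*)$ by Lemma 10. The seed $g$ may now depend on $X'$, and we must remove this dependence.

Let $X''=X'+\sigma G$, where $G$ is an independent standard Gaussian matrix and $\sigma\in(0,1)$. The law of $(g,X+\sigma G)$ is the product of the marginals of $(g,X'')$. Convexity of relative entropy therefore bounds the mutual information:
$$
I(g;X'')\le\frac{\mathbb E\|X-X'\|_F^2}{2\sigma^2}=o(N).
$$
Next, $I(w^*;X'\mid X'')$ is at most the expected relative entropy of $\mathrm{Law}(w^*\mid X')$ with respect to any kernel of $X''$. Take the Gibbs measure of $X''$ with weight $f_L$. Replacing $X'$ by $X''$ changes all its log-weights by at most $L\sigma\sqrt M\|G\|_{\rm op}$. So (8) and (14) give
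$$
I(w^*;X'\mid X'')\le N\big(\phi_L-\phi+CL\sigma+o(1)\big).
$$

Draw $\hat g$ from the conditional law of $g$ given $(X'',w^*)$, conditionally independently of $X'$. Then $(X'',w^*,\hat g)$ has the same law as $(X'',w^*,g)$, and
$$
I(\hat g;X')\le I(g;X'')+I(w^*;X'\mid X'').
$$
Apply the Gaussian transport inequality conditionally on $X'$. It yields a standard Gaussian $g^\circ$, *independent of $X'$*, with $\mathbb E|g^\circ-\hat g|^2\le2I(\hat g;X')$. Now
$$
|v(X',g^\circ)-w^*|\le|v(X',g^\circ)-v(X'',\hat g)|+|v(X'',\hat g)-w^*| .
$$
The last term has the same law as $|v(X'',g)-w^*|$, and
$$
|v(X'',g)-w^*|\le|v(X'',g)-v(X,g)|+|v(X,g)-\tilde w|+|\tilde w-w^*| .
$$
Keep $v$ fixed, take $L$ large, and then take $\sigma$ small. By (4) and (6), for any $\delta>0$ and all large $N$,
$$
\mathbb P\Big(|v(X',g^\circ)-w^*|>\big(\|\bar v-\bar w\|+\delta\big)\sqrt N\Big)\le\delta.\tag{16}
$$

### E.3 The algorithm

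Choose a small $\eta$. Take $v=h/t_f$ from the Euler scheme of Lemma 5, with $\|\bar v-\bar w\|$ sufficiently small in terms of $\eta$. Its coordinatewise maps can be taken piecewise linear, and its description does not depend on $N$. The algorithm has three steps:

1. Compute $v$.
2. Replace it by a nearest point of $\Sigma_N$.
3. Apply Lemma 7, keeping the point of step 2 if the procedure fails.

By (6), step 2 w.h.p. moves $v$ by at most $(\|\bar v-\bar w\|+o(1))\sqrt N$. The resulting point is therefore as typical as Lemma 7 requires. So w.h.p. the output is a solution within $\eta\sqrt N$ of $v$.

Run the algorithm on $X'$ with the seed $g^\circ$. Outside an event of vanishing probability, (16) gives a coupling of its output with $p_{X'}$, conditionally on $X'$. Since $\Sigma_N$ has diameter $2\sqrt N$,
$$
\limsup_{N\to\infty}N^{-1}\,\mathbb E\,W_2^2\le\big(\eta+\|\bar v-\bar w\|+\delta\big)^2+4\delta .
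$$
The right side can be made arbitrarily small. ∎

## Appendix F: Verification of the Criterion

### F.1 Spherical perceptron: proof of Corollary 2

Here $u_q(\omega)=\log\Phi(x)$ with $x=(\omega-\kappa)/\sqrt{1-q}$, and $\chi(q)u_q''^2=\ell(x)^2\le1$. The RS equations reduce to
$$
\frac r{(1-r)^2}=\alpha\,\mathbb E\,u_r'(\sqrt rz)^2 .
$$
At $r=0$ the right side is larger. At $r=1/10$ it is at most $C\alpha e^{-\kappa^2/1.1}$, which tends to zero because $\alpha\le C|\kappa|e^{\kappa^2/2}$. So there is a solution with $r<1/10$.

The event $\omega_r<\kappa/2$ has probability at most $e^{-5\kappa^2/4}=o(1/\alpha)$. Outside it, $e^{-u_r(\omega_r)}=1+o(1)$. Put $y=|\kappa|\sqrt{1-q}$. If $\omega\sim\mathcal N(0,q)$, then $x$ has density
$$
\sqrt{1-q}\;\varphi(\kappa)\,\frac{\varphi\big((x-y)/\sqrt q\big)}{\sqrt q\,\varphi(x)} .
$$
The law of $\omega_q$ is obtained by reweighting with $\Phi(x)e^{-u_r(\omega_r)}$. Since $\varphi(\kappa)/|\kappa|\sim\Phi(\kappa)$, we get, uniformly in $q\in[r,1)$,
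$$
\alpha\chi(q)\,\mathbb Eu_q''(\omega_q)^2\le(\lambda+o(1))\;y\,\mathbb E\,k(y+\sqrt qz)+o(1).
$$
The function $k$ is bounded and continuous, and $k(x)\le C(1+x^2)\varphi(x)$ for $x\ge0$. Hence $y\,\mathbb Ek(y+\sqrt qz)\to0$ as $y\to\infty$, uniformly in $q$. For bounded $y$ we have $q\to1$. The supremum over $q$ is therefore at most $\lambda/\lambda_*+o(1)<1$, and (U) holds. ∎

### F.2 Binary perceptron: proof of Proposition 3

For $\beta>1$ the function $f'$ is locally absolutely continuous. Differentiating twice under the Gaussian integral gives
$$
0\le-u_q''(\omega_q)=\mathbb E\big[\beta(s-\kappa)^{-2}\mid\omega_q\big]-\mathrm{Var}\big(\beta(s-\kappa)^{-1}\mid\omega_q\big).
$$
Also $|u_q''|\le1/(1-q)$ and $\chi(q)\le1-q$. Thus $\chi\,\mathbb Eu_q''^2\le(1-q)^a\,\mathbb E|u_q''|^{1+a}$. Jensen's inequality gives the stated bound, which is finite by (2).

For small $\alpha$, the intermediate value theorem gives an RS pair with $r\le1/2$. The constant in (2) is uniform over such $r$, so the case $a=0$ yields (U). ∎
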